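\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref,thmtools,thm-restate}
\DeclareMathOperator{\Div}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dC}{d_{\mathfrak C}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Wasserstein-Fisher-Rao Splines Are Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least curvature of a curve that passes exactly through given measures in Wasserstein-Fisher-Rao (WFR) space. We prove that in every fixed dimension $d\ge2$ this value is NP-hard to approximate, already for three knots at which the data are mixtures of narrow Gaussians on a faint positive background. No approximation factor polynomial in the number of components is achievable in polynomial time unless $\mathsf P=\mathsf{NP}$. The obstruction is that particles at the same position must share a growth rate, a constraint that the path relaxation of Clancy and Su\'arez discards. Finally, we give explicit data, in every dimension, on which every convex relaxation is off by an unbounded factor.
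\end{abstract}

\section{Introduction}

Suppose that a population of cells is observed at times $-1,0,1$, as measures $\bar\mu_{-1},\bar\mu_0,\bar\mu_1$ on $\R^d$ whose masses need not agree. Can the smoothest curve through the observations be found efficiently?

The WFR geometry \citep{kondratyev2016,chizat2018,liero2018} gives the question a precise meaning. A curve of measures is driven by a potential $\alpha_t$, whose gradient moves mass and whose value creates it:
\begin{equation}\label{eq:ce}
\partial_t\mu_t+\Div(\mu_t\nabla\alpha_t)=4\alpha_t\mu_t .
\end{equation}
A potential $u$ has squared norm $\|u\|_\mu^2=\int(|\nabla u|^2+4u^2)\,d\mu$. \citet[Theorem~2]{clancy2022} showed that the covariant acceleration of the curve has potential
\begin{equation}\label{eq:beta}
\beta_t=\partial_t\alpha_t+\tfrac12|\nabla\alpha_t|^2+2\alpha_t^2 ,
\end{equation}
and they defined \emph{$E$-splines} by the problem
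\begin{equation}\label{eq:E}
V_E=\inf_{(\mu_t,\alpha_t)}\int_{-1}^1\|\beta_t\|_{\mu_t}^2\,dt\quad\text{s.t. }\mu_t=\bar\mu_t\text{ for }t\in\{-1,0,1\}.
\end{equation}
We take the infimum over \emph{admissible} curves. These are the solutions of \eqref{eq:ce} for which $\alpha$ is smooth and $\alpha,\nabla\alpha,\nabla^2\alpha$ are bounded.

Seeing no practical way to solve \eqref{eq:E}, Clancy and Su\'arez relaxed it to a linear problem over measures on paths, the \emph{$P$-spline} problem. They also proposed a fast interpolant that does not attempt to solve it. It is natural to hope for a tighter relaxation, or for a fast method with a guarantee relative to $V_E$.

The same tradeoff has been studied in the Wasserstein space $W_2$. Both kinds of splines were introduced there by \citet{chen2018} and \citet{benamou2019}. \citet{chewi2020} showed that they differ for some one-dimensional Gaussian data, and \citet{justiniano2023} discretized the intrinsic problem. The second-order calculus of WFR space was recently developed further by \citet{saidi2026}. Intrinsic splines are commonly described as intractable, but we know of no earlier hardness theorem for them in either geometry.

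The closest complexity results are those of \citet{altschuler2021,altschuler2022} on multimarginal transport and barycenters, where the number of marginals grows with the input. With three discrete marginals, finding a plan induced by maps is NP-hard, because it contains three-dimensional matching (see the discussion in \citealp{altschuler2021}). We also reduce from a matching problem, but that argument does not carry over to densities. Indeed, for compactly supported atomless data in $W_2$, requiring maps does not change the value of the path problem \citep[Theorem~1]{benamou2019}. We use a different source of integrality. In \eqref{eq:ce} the gradient of the growth rate is tied to the velocity, so a narrow bump of mass with bounded kinetic energy has essentially one growth rate.

Our aim is to delimit what a better relaxation could achieve. Specifically, we will 1) turn this observation into a lower bound for $V_E$ on Gaussian mixtures with a faint background; 2) prove that for fixed $d\ge2$ and such mixtures, with $n$ components of polynomially small width, it is NP-hard to approximate $V_E$ within any factor $n^k$; and 3) show, with no complexity assumption, that convex lower bounds miss $V_E$ by an unbounded factor in every dimension, and that for $d\ge2$ weakly lower semicontinuous lower bounds cannot exceed the $P$-spline value as defined in Section~\ref{sec:splines}.

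Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$ unless we say otherwise, as do the constants in $O(\cdot)$.

\section{Splines on the Cone}\label{sec:splines}

In this section, we recall the particle description of \eqref{eq:E} and place a third problem between $E$-splines and $P$-splines.

\subsection{The Cone Space}

The cone $\mathfrak C$ consists of the pairs $(x,r)\in\R^d\times[0,\infty)$, where all pairs with $r=0$ form a single vertex. The pair $(x,r)$ represents mass $r^2$ at position $x$. The distance is
\[
\dC\big((x,r),(x',r')\big)^2=r^2+r'^2-2rr'\cos(|x-x'|\wedge\pi),
\]
which away from the vertex comes from the Riemannian metric $r^2|dx|^2+dr^2$. Let $\Omega$ be the set of paths $z=(x,r)\in H^2([-1,1];\R^d\times(0,\infty))$; these avoid the vertex. The covariant acceleration $\ddot z$ satisfies
\begin{equation}\label{eq:acc}
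|\ddot z|^2=|r\ddot x+2\dot r\dot x|^2+(\ddot r-r|\dot x|^2)^2 ,
\end{equation}
and we put $J(z)=(\int_{-1}^1|\ddot z_t|^2\,dt)^{1/2}$.

We need two geometric facts. The first is a case of Berestovskii's theorem.

\begin{theorem}[{\citealp[Theorem~II.3.14]{bridson1999}}]\label{thm:cat}
The cone is a CAT(0) space. In particular, any two points are joined by a unique geodesic, whose midpoint $u\#v$ satisfies
\[
\dC(u\#v,u'\#v')\le\tfrac12\dC(u,u')+\tfrac12\dC(v,v').
\]
\end{theorem}

The second is that the cone over a segment is flat \citep{liero2016}. By the law of cosines, $r\ee^{\ii\vartheta}\mapsto(\vartheta e_1,r)$ embeds the convex sector
\[
\mathfrak S=\{r\ee^{\ii\vartheta}:r\ge0,\ 0\le\vartheta\le1\}\subset\mathbb C
\]
isometrically in $\mathfrak C$. We identify $\mathfrak S$ with its image. Geodesics in $\mathfrak S$ are straight segments, and $u\#v=(u+v)/2$.

A path with small acceleration behaves like a geodesic in the following sense.

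\begin{restatable}{lemma}{pathlemma}\label{lem:path}
Let $z=(x,r)\in\Omega$ have $r_0=1$, and let $J=J(z)$. Then
\[
\dC(z_0,z_{-1}\#z_1)\le J,\qquad |\dot z_0|\le1+r_1+J,\qquad |r_1^2-r_{-1}^2-4\dot r_0|\le CJ(1+r_1+J).
\]
\end{restatable}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{\texorpdfstring{$P$-Splines and $G$-Splines}{P-Splines and G-Splines}}

A \emph{plan} is a finite measure $P$ on $\Omega$ such that the image of $r_t^2P$ under $z\mapsto x_t$ is $\bar\mu_t$ for $t\in\{-1,0,1\}$. Its cost is $\int J^2\,dP$, and the $P$-spline value $V_P$ is the infimum of the costs of all plans. Multiplying the radius of a path by $a>0$ and its weight by $a^{-2}$ changes neither the marginals nor the cost. We may therefore assume either that $P$ is a probability measure or that $r_0=1$ on every path.

\begin{theorem}[{\citealp[Theorem~6]{clancy2022}}]\label{thm:flow}
Let $(\mu_t,\alpha_t)$ be an admissible curve through the data. The solutions of
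\[
\dot x_t=\nabla\alpha_t(x_t),\qquad\dot r_t=2\alpha_t(x_t)r_t,\qquad r_0=1,
\]
with $x_0$ distributed according to $\bar\mu_0$, form a plan whose cost equals the objective in \eqref{eq:E}.
\end{theorem}

The marginals are given by the representation formula of \citet[Proposition~3.6]{maniglia2007}. The costs agree because $\ddot x+2\dot r\dot x/r=\nabla\beta$ and $\ddot r-r|\dot x|^2=2r\beta$ along the flow.

We retain just one property of this plan. Suppose that $\bar\mu_0$ has a positive continuous density. Call a plan \emph{coherent} if there is a function $\phi\in H^1_{\mathrm{loc}}(\R^d)$ with
\begin{equation}\label{eq:coherent}
\dot r_0=2\phi(x_0)r_0\quad P\text{-a.e.},\qquad\int|\nabla\phi|^2\,d\bar\mu_0\le\int|\dot z_0|^2\,dP .
\end{equation}
In a coherent plan, particles at the same position at time $0$ may have different velocities, but they have the same growth rate. The \emph{$G$-spline} value $V_G$ is the infimum of the costs of coherent plans. The plan in Theorem~\ref{thm:flow} is coherent with $\phi=\alpha_0$, so
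\begin{equation}\label{eq:chain}
V_P\le V_G\le V_E .
\end{equation}

\section{Gaussian Mixtures}

In this section, we bound $V_E$ from above and $V_G$ from below. Let $g_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$, where $0<\sigma\le1$, and let $\omega(x)=(1+|x|^2)^{-d}$. By a \emph{mixture of width $\sigma$} we mean a density
\begin{equation}\label{eq:mixture}
\sum_k m_k\,g_\sigma(\cdot-y_k)+\sigma^{30}\omega ,
\end{equation}
with finitely many weights $m_k>0$ and centers $y_k\in\R^d$. The background $\sigma^{30}\omega$ fixes the tails, which allows us to join mixtures by bounded potentials.

\subsection{Moving the Components}

Components that stay apart can follow prescribed paths at nearly the cost of those paths.

\begin{restatable}{prop}{upperprop}\label{prop:upper}
Let $0<s<1$, $K\ge1$ and $1\le n\le1/\sigma$. Let $z_k=(\xi_k,r_k)\in\Omega$, $k=1,\dots,n$, be smooth paths such that $\xi_k$, $r_k$, their first two derivatives and $1/r_k$ are bounded by $K$. Suppose that $|\xi_k(t)-\xi_l(t)|\ge4\sigma^s$ for all $t$ and all $k\ne l$. Then
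\[
\rho_t=\sum_{k=1}^nr_k(t)^2g_\sigma(\cdot-\xi_k(t))+\sigma^{30}\omega
\]
is an admissible curve, and for a constant $C=C(d,K,s)$,
\[
\Big(\int_{-1}^1\|\beta_t\|_{\rho_t}^2\,dt\Big)^{1/2}\le\Big(\sum_{k=1}^nJ(z_k)^2\Big)^{1/2}+C\sqrt n\,\sigma .
\]
\end{restatable}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The proof starts from the fact that an affine potential keeps a Gaussian Gaussian (see \citealp{liero2025} for the evolution of Gaussians in this geometry). We patch such potentials together and remove the resulting error exactly.

\subsection{One Growth Rate per Component}

Let $A_{-1},A_0,A_1\subset\mathfrak S$ be nonempty sets, each with at most $n$ points, all of which satisfy $\frac12\le|\zeta|^2\le3$. We associate with them the data
\begin{equation}\label{eq:data}
\bar\mu_t=\sum_{\zeta\in A_t}|\zeta|^2g_\sigma(\cdot-y_\zeta)+\sigma^{30}\omega,\qquad|y_\zeta-(\arg\zeta)e_1|\le\sigma .
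\end{equation}
The freedom in $y_\zeta$ will let us take rational centers.

For a triple $\tau=(\zeta_{-1},\zeta_0,\zeta_1)\in A_{-1}\times A_0\times A_1$, write $\vartheta_t=\arg\zeta_t$, $\theta_-=\vartheta_0-\vartheta_{-1}$ and $\theta_+=\vartheta_1-\vartheta_0$. If $\theta_\pm>0$, exactly one geodesic visits the three positions at times $-1,0,1$ with $r_0=1$. Its radii $p$ and $q$ at times $-1$ and $1$ solve $p\ee^{\ii\vartheta_{-1}}+q\ee^{\ii\vartheta_1}=2\ee^{\ii\vartheta_0}$, so that
\[
p=\frac{2\sin\theta_+}{\sin(\theta_-+\theta_+)},\qquad q=\frac{2\sin\theta_-}{\sin(\theta_-+\theta_+)} .
\]
Along this geodesic, $4\dot r_0$ equals
\begin{equation}\label{eq:kappa}
\kappa(\tau)=q^2-p^2=4\,\frac{\sin(\theta_--\theta_+)}{\sin(\theta_-+\theta_+)}=4\,\frac{\tan\theta_--\tan\theta_+}{\tan\theta_-+\tan\theta_+}.
\end{equation}
For $0<\Delta\le1$, we call the three sets \emph{$\Delta$-separated} if
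\begin{enumerate}
\item[(S1)] every triple has $\theta_-,\theta_+\ge1/10$;
\item[(S2)] the arguments of distinct points of the same set differ by at least $\Delta$;
\item[(S3)] $|\kappa(\tau)-\kappa(\tau')|\ge\Delta$ whenever $\tau\ne\tau'$ have the same middle point.
\end{enumerate}
By (S3), the growth rate of a particle at time $0$ identifies both its origin and its destination. A cheap coherent plan therefore cannot split a middle component.

\begin{restatable}{prop}{lowerprop}\label{prop:lower}
Let $A_{-1},A_0,A_1$ be $\Delta$-separated, consider the data \eqref{eq:data}, and put $\eta=V_G+n\sigma^2$. If $\eta\le c\Delta^2$, then $|A_{-1}|\le|A_0|$ and $|A_1|\le|A_0|$. If in addition the three sets have the same size, they can be partitioned into triples $(\zeta_{-1},\zeta_0,\zeta_1)\in A_{-1}\times A_0\times A_1$, each of which satisfies
\[
|\zeta_{-1}+\zeta_1-2\zeta_0|\le C\big(\Delta+\eta/\Delta^2\big).
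\]
\end{restatable}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Hardness of Approximation}

In this section, we encode a matching problem in three mixtures. An instance of \emph{distinct numerical matching} consists of three sets $S_{-1},S_0,S_1\subset\{1,\dots,N\}$, each with $n$ elements. It is \emph{solvable} if the sets can be partitioned into triples $(j_{-1},j_0,j_1)\in S_{-1}\times S_0\times S_1$ with $j_{-1}+j_1=j_0$. This is Numerical Matching with Target Sums without repeated entries.

\begin{theorem}[{\citealp{hulett2008}}]\label{thm:hww}
Distinct numerical matching is NP-complete, even when $N$ is given in unary.
\end{theorem}

Put $h=1/(100N)$ and define
\begin{equation}\label{eq:embedding}
\zeta_{-1}(j)=1+2hj+\ii h,\qquad\zeta_0(j)=1+hj+\ii\,\frac{1+h}2,\qquad\zeta_1(j)=1+2hj+\ii .
\end{equation}
Let $A_t=\zeta_t(S_t)$. Since
\begin{equation}\label{eq:sum}
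\zeta_{-1}(j_{-1})+\zeta_1(j_1)-2\zeta_0(j_0)=2h(j_{-1}+j_1-j_0),
\end{equation}
three of these points lie on a geodesic at times $-1,0,1$ exactly when $j_{-1}+j_1=j_0$. We have placed $A_{-1}$ almost along a ray. Its arguments then vary on a much finer scale than those of $A_1$, and this gives (S3).

\begin{restatable}{prop}{reductionprop}\label{prop:reduction}
Fix $d\ge2$ and $0<s<1$. There are constants $c,C,N_0$, depending only on $d$ and $s$, with the following property. Let $N\ge N_0$ and $\sigma^s\le cN^{-3}$, and form the data \eqref{eq:data} from \eqref{eq:embedding}.
\begin{enumerate}
\item[(a)] If the instance is solvable, then $V_E\le CN^5\sigma^{2s}$.
\item[(b)] If it is not, then $V_G\ge cN^{-5}$.
\end{enumerate}
\end{restatable}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $0<\varepsilon<1$. Consider inputs consisting of an integer $1/\sigma$, written in unary, and three mixtures \eqref{eq:mixture} of width $\sigma$. Each mixture has $n\le\sigma^{-\varepsilon}$ components, rational weights in $[1,3]$, and rational centers in the segment $[0,1]e_1$. It is NP-hard to distinguish between
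\[
V_E\le\sigma^{2-\varepsilon}\qquad\text{and}\qquad V_G\ge\sigma^{\varepsilon}.
\]
\end{theorem}
\begin{proof}
Take an instance of distinct numerical matching. We may increase $N$, so we may assume that it exceeds any given constant. Let $s=1-\varepsilon/4$ and $\sigma=N^{-m}$, where $m=\lceil12/\varepsilon\rceil$. The weights $|\zeta|^2$ are rational and lie in $[1,3]$. Choose each $y_\zeta\in[0,1]e_1$ to be an integer multiple of $\sigma e_1$ within $\sigma$ of $(\arg\zeta)e_1$. All of this takes time polynomial in $N$, and $n\le N\le\sigma^{-\varepsilon}$.

For large $N$ we have $\sigma^s\le cN^{-3}$, $CN^5\sigma^{2s}\le\sigma^{2-\varepsilon}$ and $cN^{-5}\ge\sigma^\varepsilon$. The claim follows from Proposition~\ref{prop:reduction} and Theorem~\ref{thm:hww}.
\end{proof}

Suppose that $\mathsf P\ne\mathsf{NP}$. Taking $\varepsilon$ small and using \eqref{eq:chain}, we see that no polynomial-time algorithm approximates $V_E$ within a factor $n^k$, for any fixed $k$. Nor can an algorithm reach additive accuracy $\delta$ in time polynomial in the input and $1/\delta$. Both statements hold for every quantity that lies between $V_G$ and $V_E$. Hence they persist if we enlarge the class of admissible curves, as long as each curve still has a coherent plan of no greater cost.

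\begin{remark}
Three is the smallest number of knots for which a geodesic can fail to fit the data. Moreover, all centers lie within distance $1<\pi/2$ of each other. The hardness thus occurs at the distances to which \citet{clancy2022} restrict their algorithm, and does not come from the cutoff in the WFR transport cost.
\end{remark}

\section{Limits of Relaxation}

In this section, we give two obstructions that need no complexity assumption. Both concern lower bounds $F\le V_E$, regarded as functions of the data $\bar\mu=(\bar\mu_{-1},\bar\mu_0,\bar\mu_1)$.

\subsection{Convex Lower Bounds}

If the data enter a convex minimization problem only as the right-hand sides of linear constraints, then its value is convex in the data. This is the case for $V_P$, and it remains so if we add linear constraints on the plan that do not involve the data. Two crossing geodesics with different growth rates defeat every such relaxation. Let
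\[
Z^1(t)=\ee^{\ii/2}\Big(1+\frac{\ii}2\,t\Big),\qquad Z^2(t)=\ee^{\ii/2}\Big(1+\frac{1+\ii}4\,t\Big),
\]
and for $t\in\{-1,0,1\}$ define
\begin{equation}\label{eq:example}
\bar\mu_t=\sum_{k=1}^2|Z^k(t)|^2g_\sigma\big(\cdot-\arg Z^k(t)\,e_1\big)+\sigma^{30}\omega .
\end{equation}

\begin{restatable}{theorem}{examplethm}\label{thm:example}
Let $d\ge1$ and let $\sigma$ be small enough. The data \eqref{eq:example} satisfy $V_P=0$ and $V_E\ge V_G\ge c$. Every convex function $F\le V_E$ satisfies $F(\bar\mu)\le C\sigma^2$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

\subsection{Stable Lower Bounds}

Our lower bounds use the exact shape of the data at the middle knot. For $d\ge2$, any improvement on $V_P$ must be similarly sensitive to the data.

\begin{restatable}{prop}{stableprop}\label{prop:stable}
Let $d\ge2$, and let $\bar\mu$ be a triple of finite measures with $V_P(\bar\mu)<\infty$. There are triples of mixtures $\bar\mu^m$ that converge weakly to $\bar\mu$ and satisfy $\limsup_mV_E(\bar\mu^m)\le V_P(\bar\mu)$. Consequently, every weakly lower semicontinuous function $F\le V_E$ satisfies $F\le V_P$.
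\end{restatable}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

For $d\ge2$, then, no weakly stable lower bound improves on the relaxation of Clancy and Su\'arez. Restoring the single condition \eqref{eq:coherent} does improve it, but makes it NP-hard to approximate.

Theorem~\ref{thm:main} is a worst-case statement about exact interpolation of narrow components. We do not know whether it extends to densities that are comparable to a fixed one. We also leave open the case $d=1$, where the components cannot move around each other.

\appendix

\section{Proof of the lower bound}\label{app:lower}

\pathlemma*
\begin{proof}
By density in $H^2$, we may assume that $z$ is smooth. In normal coordinates at $z_t$ one finds
\[
\dC(z_t,z_{t-u}\#z_{t+u})=\tfrac12u^2|\ddot z_t|+o(u^2),
\]
locally uniformly in $t$. Let $\gamma$ be the geodesic with $\gamma_{\pm1}=z_{\pm1}$, and put $f(t)=\dC(z_t,\gamma_t)$. Since $\gamma_t=\gamma_{t-u}\#\gamma_{t+u}$, Theorem~\ref{thm:cat} gives
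\[
f(t-u)+f(t+u)-2f(t)\ge-u^2|\ddot z_t|+o(u^2).
\]
Thus $f''\ge-|\ddot z|$ in the sense of distributions. As $f(\pm1)=0$, we obtain
\[
f(0)\le\tfrac12\int_{-1}^1(1-|t|)\,|\ddot z_t|\,dt\le J .
\]

For the other two claims, unroll the path into the plane by setting $\theta_t=\int_0^t|\dot x|$ and $Z_t=r_t\ee^{\ii\theta_t}$. The function $\dot\theta=|\dot x|$ is Lipschitz, and almost everywhere
\[
\ddot Z=\Big(\ddot r-r|\dot x|^2+\frac{\ii}{r}\frac{d}{dt}|r^2\dot x|\Big)\ee^{\ii\theta},\qquad\Big|\frac1r\frac d{dt}|r^2\dot x|\Big|\le|r\ddot x+2\dot r\dot x|.
\]
By \eqref{eq:acc}, $|\ddot Z|\le|\ddot z|$. Let $W=\dot Z_0=\dot r_0+\ii|\dot x_0|$. Taylor's formula gives $|Z_{\pm1}-(1\pm W)|\le J$, and hence $|\dot z_0|=|W|\le1+r_1+J$. The last claim follows from $r_{\pm1}=|Z_{\pm1}|$ and $|1+W|^2-|1-W|^2=4\dot r_0$.
\end{proof}

\lowerprop*
\begin{proof}
Choose a coherent plan $P$ of cost at most $\eta$, normalized so that $r_0=1$. Put
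\[
\lambda=c_0\Delta,\qquad\iota=\eta/\lambda^2 ,
\]
where $c_0<1/2$ is a small constant. The constants $C$ below do not depend on $c_0$. Once $c_0$ is fixed, we choose the constant $c$ of the statement so that $\iota$ is as small as we need. In particular, $\eta\le\iota\le1$.

Let $B_\zeta$ be the ball of radius $\lambda$ about $(\arg\zeta)e_1$. By (S2), the balls that belong to one set $A_t$ are disjoint. Call \emph{stray mass} the background, together with the part of each component that lies outside its own ball. By Chebyshev's inequality, the total stray mass is at most $Cn\sigma^2/\lambda^2\le C\iota$. In particular,
\begin{equation}\label{eq:ballmass}
\bar\mu_t(B_\zeta)=|\zeta|^2+O(\iota)\qquad\text{for }\zeta\in A_t .
\end{equation}

\emph{Step 1: paths that miss the balls.} Say that a path is \emph{lost} at the knot $t$ if $x_t$ lies in none of the balls of $A_t$. Let $l(z)$ be the sum of the radii $r_t$ over the knots at which $z$ is lost. The bound on the stray mass gives $\int l^2\,dP\le C\iota$.

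Define $\tilde z_t\in\mathfrak S$ to be $0$ if the path is lost at $t$, and $r_t\ee^{\ii\arg\zeta}$ if $x_t\in B_\zeta$ with $\zeta\in A_t$. Then $\dC(z_t,\tilde z_t)$ equals $r_t$ in the first case and is at most $\lambda r_t$ in the second. Lemma~\ref{lem:path} and Theorem~\ref{thm:cat} yield
\begin{equation}\label{eq:threepoint}
|\tilde z_{-1}+\tilde z_1-2\tilde z_0|\le2J+2l+2\lambda(r_{-1}+1+r_1).
\end{equation}
By (S1), directions that belong to different knots make an angle in $[1/10,1]$. Any two such unit vectors $u,u'$ satisfy
\begin{equation}\label{eq:transversal}
|a|+|a'|\le C|au+a'u'|\qquad\text{for all }a,a'\in\R .
\end{equation}
If a path is lost at some knot, the left side of \eqref{eq:threepoint} has at most two nonzero terms. We apply \eqref{eq:transversal} and, for small $c_0$, absorb the term containing $\lambda$. This gives $r_{-1}+1+r_1\le C(J+l)$. Writing $M=r_{-1}^2+1+r_1^2$, we conclude that
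\begin{equation}\label{eq:lost}
\int_{\{\text{lost at some knot}\}}M\,dP\le C\iota .
\end{equation}

\emph{Step 2: the other paths.} A path that is never lost determines a triple $\tau(z)$, with associated radii $p,q\le2$. The left side of \eqref{eq:threepoint} is then
\[
\big|(r_{-1}-p)\ee^{\ii\vartheta_{-1}}+(r_1-q)\ee^{\ii\vartheta_1}\big| .
\]
Using \eqref{eq:transversal} and absorbing as before, we obtain
\begin{equation}\label{eq:radii}
|r_{-1}-p|+|r_1-q|\le C(J+\lambda).
\end{equation}
In particular, $M\le C(1+J^2)$ on these paths.

\emph{Step 3: the growth rate is nearly constant on each component.} By \eqref{eq:coherent} and Lemma~\ref{lem:path},
\[
\int|\nabla\phi|^2\,d\bar\mu_0\le3\int(1+r_1^2+J^2)\,dP\le Cn .
\]
The Gaussian Poincar\'e inequality \citep[Proposition~4.1.1]{bakry2014} bounds the variance of a function under $g_\sigma$ by $\sigma^2$ times the mean of its squared gradient. It provides numbers $a_\zeta$, $\zeta\in A_0$, such that
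\[
\sum_{\zeta\in A_0}|\zeta|^2\int(\phi-a_\zeta)^2g_\sigma(\cdot-y_\zeta)\le\sigma^2\int|\nabla\phi|^2\,d\bar\mu_0\le Cn\sigma^2 .
\]
By Chebyshev's inequality and the bound on the stray mass, the union of the sets $\{x\in B_\zeta:|\phi(x)-a_\zeta|>\lambda\}$, $\zeta\in A_0$, has $\bar\mu_0$-measure at most $C\iota$.

Call a path \emph{regular} if it is never lost, $J\le\lambda$, and $|\phi(x_0)-a_{\zeta_0}|\le\lambda$, where $\zeta_0$ is the middle point of $\tau(z)$. We have $P(J>\lambda)\le\iota$. Together with \eqref{eq:lost} and Step~2, this shows that
\begin{equation}\label{eq:irregular}
\int_{\{\text{not regular}\}}M\,dP\le C\iota .
\end{equation}

\emph{Step 4: the matching.} On a regular path, \eqref{eq:coherent}, Lemma~\ref{lem:path} and \eqref{eq:radii} give
\[
8a_{\zeta_0}=4\dot r_0+O(\lambda)=r_1^2-r_{-1}^2+O(\lambda)=\kappa(\tau(z))+O(\lambda).
\]
For small $c_0$, condition (S3) now implies that all regular paths with $x_0\in B_{\zeta_0}$ have the same triple. Hence regular paths use at most $|A_0|$ triples. By \eqref{eq:ballmass} and \eqref{eq:irregular}, every point of $A_{-1}$ and of $A_1$ occurs in one of these triples, since its ball has mass at least $\frac12-C\iota$. Thus $|A_{\pm1}|\le|A_0|$.

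If the three sets have the same size, these triples form a partition. Fix one of them. The regular paths with $x_{-1}\in B_{\zeta_{-1}}$ are exactly the regular paths with $x_0\in B_{\zeta_0}$. Therefore \eqref{eq:ballmass}, \eqref{eq:radii} and \eqref{eq:irregular} give
\[
|\zeta_{-1}|^2=\int_{\{\text{regular},\ x_0\in B_{\zeta_0}\}}r_{-1}^2\,dP+O(\iota)=p^2|\zeta_0|^2+O(\lambda+\iota).
\]
As $|\zeta_{-1}|^2\ge\frac12$, it follows that $|\zeta_{-1}|=p|\zeta_0|+O(\lambda+\iota)$. In the same way, $|\zeta_1|=q|\zeta_0|+O(\lambda+\iota)$. Multiplying $p\ee^{\ii\vartheta_{-1}}+q\ee^{\ii\vartheta_1}=2\ee^{\ii\vartheta_0}$ by $|\zeta_0|$, we obtain $\zeta_{-1}+\zeta_1-2\zeta_0=O(\lambda+\iota)$, which is the claim.
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

\upperprop*
\begin{proof}
Constants in this proof depend on $d,K,s$. Write $\rho^k=r_k^2g_\sigma(\cdot-\xi_k)$, $w=\log\rho$ and $\ell=\sigma^s\ge\sigma$. The symbol $\partial$ stands for any first derivative in $t$ or $x$.

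\emph{Step 1: the exact potential.} For $j=1,2$ we have
\[
|\partial^j\rho^k|\le C\sigma^{-2j}(1+|x|)^j\rho^k,\qquad|\partial^j\omega|\le C\omega .
\]
When $|x|\ge2K+1$, we also have
\[
(1+|x|)^2\sum_k\rho^k\le C(1+|x|)^2\sigma^{-d-1}\ee^{-|x|^2/8\sigma^2}\le C\sigma^{30}\omega .
\]
Hence $|\partial^j\rho|\le C\sigma^{-2j}\rho$ on all of $\R^d$, and so
\begin{equation}\label{eq:logbounds}
|\partial w|\le C\sigma^{-2},\qquad|\partial^2w|\le C\sigma^{-4}.
\end{equation}
The same bounds hold for $\log(\rho-\rho^k)$. The same argument shows that all higher derivatives of $w$ are bounded, with bounds that may depend on the paths.

Equation \eqref{eq:ce} for $\rho$ reads $L\alpha=\partial_tw$, where
\[
Lu=4u-\Delta u-\nabla w\cdot\nabla u .
\]
This operator has bounded smooth coefficients and a positive zeroth-order term. By Schauder theory \citep[Chapter~4]{krylov1996}, it is an isomorphism from $C_b^{m+2,1/2}(\R^d)$ to $C_b^{m,1/2}(\R^d)$ for every $m\ge0$. It also depends smoothly on $t$. So there is a solution $\alpha$ that is smooth and bounded with all its derivatives, and the curve is admissible. The maximum principle and an integration by parts against $u\rho$ give, for bounded smooth $u$ with bounded derivatives,
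\begin{equation}\label{eq:elliptic}
\|u\|_\infty\le\tfrac14\|Lu\|_\infty,\qquad\|u\|_\rho\le\tfrac12\|Lu\|_{L^2(\rho)} .
\end{equation}

\emph{Step 2: one component.} Put $y=x-\xi_k$ and
\[
\alpha^k=a+b\cdot y,\qquad a=\frac{\dot r_k}{2r_k},\qquad b=\frac{\dot\xi_k}{1+4\sigma^2}.
\]
Then $(\rho^k,\alpha^k)$ solves \eqref{eq:ce} exactly, because
\[
\partial_t\log\rho^k=4a+\frac{\dot\xi_k\cdot y}{\sigma^2}=4\alpha^k+\frac{b\cdot y}{\sigma^2}.
\]
Its acceleration potential \eqref{eq:beta} is
\[
\beta^k=\big(\dot a+2a^2-b\cdot\dot\xi_k+\tfrac12|b|^2\big)+(\dot b+4ab)\cdot y+2(b\cdot y)^2 .
\]
Since $\dot a+2a^2=\ddot r_k/2r_k$, we find
\[
\big(\nabla\beta^k,\,2\beta^k\big)=\frac1{r_k}\big(r_k\ddot\xi_k+2\dot r_k\dot\xi_k,\ \ddot r_k-r_k|\dot\xi_k|^2\big)+O(\sigma^2+|y|+|y|^2).
\]
By \eqref{eq:acc}, it follows that
\begin{equation}\label{eq:onecomponent}
\|\beta^k\|_{\rho^k}\le|\ddot z_k|+C\sigma .
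\end{equation}

\emph{Step 3: patching.} Fix a smooth cutoff $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Set
\[
\tilde\alpha=\sum_k\chi\big((x-\xi_k)/\ell\big)\,\alpha^k,\qquad f=\partial_tw-L\tilde\alpha .
\]
The summands have disjoint supports, up to their boundaries. Hence $\tilde\alpha=\alpha^k$ on the ball $U_k=B(\xi_k,\ell)$. A derivative of $\tilde\alpha$ of order $j\le3$, with at most one differentiation in time, is $O(\sigma^{-j})$. With \eqref{eq:logbounds}, this gives
\[
|f|\le C\sigma^{-3},\qquad|\partial f|\le C\sigma^{-5}.
\]

Inside $U_k$ we can do better, because $\rho^k$ contributes nothing to $\rho f=\partial_t\rho+\Div(\rho\nabla\alpha^k)-4\alpha^k\rho$. With $w'=\log(\rho-\rho^k)$ and $\psi=\ee^{w'-w}\le1$, we have there
\[
f=\psi\,\big(\partial_tw'+\nabla w'\cdot\nabla\alpha^k-4\alpha^k\big),\qquad\partial\psi=\psi\,(\partial w'-\partial w).
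\]
Set $\psi=1$ outside the balls $U_k$. Then $|f|+|\partial f|\le C\sigma^{-5}\psi$ everywhere. Since $n\le1/\sigma$, the Gaussian tail bound gives
\begin{equation}\label{eq:leftover}
\int\psi\rho=\sigma^{30}\!\int\omega+\sum_k\int_{\R^d\setminus U_k}\rho^k\le C\sigma^{30}+Cn\,\ee^{-c\sigma^{2s-2}}\le C\sigma^{30}.
\end{equation}
Consequently $\|f\|_{L^2(\rho)}+\|\partial f\|_{L^2(\rho)}\le C\sigma^{10}$.

Let $\tilde\beta$ be given by \eqref{eq:beta} with $\tilde\alpha$ in place of $\alpha$. It equals $\beta^k$ on $U_k$, and $|\tilde\beta|+|\nabla\tilde\beta|\le C\sigma^{-3}$ everywhere. By \eqref{eq:leftover},
\begin{equation}\label{eq:patched}
\|\tilde\beta\|_\rho^2\le\sum_k\|\beta^k\|_{\rho^k}^2+C\sigma^{24}.
\end{equation}

\emph{Step 4: the correction.} The function $\gamma=\alpha-\tilde\alpha$ satisfies
\[
L\gamma=f,\qquad L(\partial\gamma)=\partial f+\partial\nabla w\cdot\nabla\gamma .
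\]
From \eqref{eq:logbounds} and \eqref{eq:elliptic} we obtain
\[
\|\gamma\|_\rho\le C\sigma^{10},\qquad\|\partial\gamma\|_\rho\le C\sigma^6,\qquad\|\gamma\|_\infty\le C\sigma^{-3}.
\]
After a ball of radius $\sigma^2$ is rescaled to unit size, the equation $L\gamma=f$ has coefficients bounded by $C$. The interior $W^{2,p}$ estimate with $p>d$ \citep[Theorem~9.11]{gilbarg2001} then gives
\[
\|\nabla\gamma\|_\infty\le C\sigma^{-2}\big(\|\gamma\|_\infty+\sigma^4\|f\|_\infty\big)\le C\sigma^{-5}.
\]
Finally,
\[
\beta-\tilde\beta=\partial_t\gamma+\nabla\tilde\alpha\cdot\nabla\gamma+\tfrac12|\nabla\gamma|^2+4\tilde\alpha\gamma+2\gamma^2 .
\]
The five terms have $\|\cdot\|_\rho$-norms of order at most $\sigma^6$, $\sigma^5$, $\sigma$, $\sigma^9$ and $\sigma^7$, respectively. For the third one we use $|\nabla\frac12|\nabla\gamma|^2|\le\|\nabla\gamma\|_\infty|\nabla^2\gamma|$. Hence $\|\beta-\tilde\beta\|_\rho\le C\sigma$. The proposition follows from this bound, \eqref{eq:onecomponent}, \eqref{eq:patched} and Minkowski's inequality.
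\end{proof}

\section{Proof of the reduction}\label{app:reduction}

\reductionprop*
\begin{proof}
\emph{Part (a).} Number the triples of a solution by $k=1,\dots,n$. By \eqref{eq:sum}, the $k$-th triple lies on a geodesic $Z_k(t)$ in $\mathfrak S$ at times $-1,0,1$. These geodesics have real parts in $[1,1.02]$ and a common imaginary part, which lies in $[h,1]$. They may cross, and we use the second coordinate direction to avoid this.

Let $\ell=\sigma^s$. Let $\Pi_k$ be the $\R^d$-valued polynomial of degree at most two that equals $y_\zeta-(\arg\zeta)e_1$ at each knot $t$, where $\zeta=Z_k(t)$. Then $|\Pi_k|\le2\sigma$ on $[-1,1]$. Define
\[
r_k=|Z_k|,\qquad\xi_k(t)=\arg Z_k(t)\,e_1+\Pi_k(t)+80N\ell k\,t(1-t^2)\,e_2 .
\]
At the knots these paths have the prescribed weights and centers. They differ from the geodesics by $O(N^2\ell)$ in $C^2$, and $N^2\ell\le1$. So they satisfy the bounds in Proposition~\ref{prop:upper} with an absolute constant $K$. Since the geodesics have zero acceleration, \eqref{eq:acc} gives $J(\xi_k,r_k)\le CN^2\ell$.

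It remains to check the separation. For $k\ne l$, the function $D=\operatorname{Re}(Z_k-Z_l)$ is affine with slope at most $2hN$ in absolute value, and $|D|\ge h$ at each knot. There are two cases.
\begin{itemize}
\item If $t$ is within $1/(4N)$ of a knot, then $|D(t)|\ge h/2$. The arguments of $Z_k(t)$ and $Z_l(t)$ then differ by at least $h^2/6$, so $|\xi_k-\xi_l|\ge h^2/6-4\sigma\ge4\ell$ for small $c$.
\item Otherwise $|t(1-t^2)|\ge1/(8N)$, and the second coordinates give $|\xi_k-\xi_l|\ge10\ell-4\sigma\ge4\ell$.
\end{itemize}
As $n\le N\le1/\sigma$, Proposition~\ref{prop:upper} applies and yields $V_E\le Cn(N^4\ell^2+\sigma^2)\le CN^5\ell^2$.

\emph{Part (b).} We first show that the sets $A_t$ are $h^2$-separated. Regard $j$ as a real variable in $[0,N]$, and recall that $hN=1/100$. From \eqref{eq:embedding}, every triple satisfies
\[
(\theta_-,\theta_+)\in[0.44,0.47]\times[0.30,0.33],
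\]
and the three arguments decrease in $j$ at the rates
\[
1.9h^2\le\Big|\frac{d\arg\zeta_{-1}}{dj}\Big|\le2h^2,\qquad\Big|\frac{d\arg\zeta_0}{dj}\Big|\ge\frac h3,\qquad\Big|\frac{d\arg\zeta_1}{dj}\Big|\ge0.98h .
\]
This proves (S1) and (S2). Differentiating \eqref{eq:kappa} gives
\[
\frac{\partial\kappa}{\partial\theta_-}=\frac{4\sin2\theta_+}{\sin^2(\theta_-+\theta_+)},\qquad\frac{\partial\kappa}{\partial\theta_+}=-\frac{4\sin2\theta_-}{\sin^2(\theta_-+\theta_+)} .
\]
On the rectangle above, both derivatives have absolute value in $[4,8]$. Take distinct triples $\tau,\tau'$ with the same middle point. If their last points differ, then
\[
|\kappa(\tau)-\kappa(\tau')|\ge4\cdot0.98h-8\cdot2h^2N\ge h .
\]
If their last points agree, their first points differ, and $|\kappa(\tau)-\kappa(\tau')|\ge4\cdot1.9h^2\ge h^2$. This proves (S3).

Now suppose that $V_G<cN^{-5}$. Since $n\le N$ and $\sigma\le cN^{-3}$, we have $\eta=V_G+n\sigma^2\le2cN^{-5}$, that is, $\eta/h^4\le2\cdot10^{10}c\,h$. For small $c$ and large $N_0$, Proposition~\ref{prop:lower} with $\Delta=h^2$ partitions the sets into triples with
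\[
|\zeta_{-1}+\zeta_1-2\zeta_0|<2h .
\]
By \eqref{eq:sum}, the left side is an integer multiple of $2h$, so it vanishes. The instance is therefore solvable.
\end{proof}

\section{Convex and stable lower bounds}\label{app:limits}

\examplethm*
\begin{proof}
Translations of $\R^d$ act isometrically on the cone. Take the translates of $Z^1$ and of $Z^2$ by a vector with density $g_\sigma$, and add the constant paths $(x,1)$ with $x$ distributed according to $\sigma^{30}\omega$. This is a plan of cost zero, so $V_P=0$.

The data have the form \eqref{eq:data}, with
\[
A_0=\{\sqrt2\,\ee^{\ii/2}\},\qquad A_{\pm1}=\{Z^1(\pm1),Z^2(\pm1)\},
\]
and all weights lie in $[\frac12,3]$. We have $\tan\theta_-\in\{\frac12,\frac13\}$ and $\tan\theta_+\in\{\frac12,\frac15\}$. The four ratios $\tan\theta_-/\tan\theta_+$ are $1,\frac52,\frac23,\frac53$, so by \eqref{eq:kappa} the four values of $\kappa$ are distinct. The sets are therefore $\Delta$-separated for an absolute constant $\Delta$. Since $|A_1|>|A_0|$, Proposition~\ref{prop:lower} forces $V_G+2\sigma^2>c\Delta^2$. This gives the lower bound for small $\sigma$.

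Finally, $\bar\mu=\frac12(\bar\mu^1+\bar\mu^2)$, where
\[
\bar\mu^k_t=2|Z^k(t)|^2g_\sigma\big(\cdot-\arg Z^k(t)\,e_1\big)+\sigma^{30}\omega .
\]
Proposition~\ref{prop:upper}, applied to the single geodesic $\sqrt2Z^k$, gives $V_E(\bar\mu^k)\le C\sigma^2$. If $F\le V_E$ is convex, then $F(\bar\mu)\le\frac12V_E(\bar\mu^1)+\frac12V_E(\bar\mu^2)\le C\sigma^2$.
\end{proof}

\stableprop*
\begin{proof}
Let $P$ be a plan of finite cost, normalized to be a probability measure. Draw $n$ independent paths from $P$ and divide their radii by $\sqrt n$, obtaining paths $z_k=(\xi_k,r_k)$. By the law of large numbers, almost surely as $n\to\infty$,
\[
\sum_kr_k(t)^2\delta_{\xi_k(t)}\to\bar\mu_t\quad\text{weakly at each knot},\qquad\sum_kJ(z_k)^2\to\int J^2\,dP .
\]
Fix a large $n$ and such a sample. A small perturbation in $H^2$ makes the paths smooth and changes these quantities arbitrarily little.

For $k\ne l$, the set $\{\xi_k(t)-\xi_l(t):|t|\le1\}$ is Lebesgue null, because $d\ge2$. Hence almost every choice of small translations of the $n$ paths makes $\xi_k(t)\ne\xi_l(t)$ for all $t$ and all $k\ne l$. Translations leave the costs unchanged. Proposition~\ref{prop:upper} now applies for all small $\sigma$, with fixed $K$ and $s=\frac12$. Letting $\sigma\to0$, then $n\to\infty$, and then the cost of $P$ tend to $V_P(\bar\mu)$, we obtain $\bar\mu^m$ by a diagonal argument.

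If $F\le V_E$ is weakly lower semicontinuous, then $F(\bar\mu)\le\liminf_mF(\bar\mu^m)\le V_P(\bar\mu)$.
\end{proof}

\end{document}
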